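\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\None}{N^{\mathrm{one}}}
\newcommand{\Nnear}{N^{\mathrm{near}}}
\allowdisplaybreaks

\title{Asymptotic Fair and Efficient Division:\\ Two Chores per Agent Suffice for Polynomially Bounded Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy-freeness and Pareto optimality are the standard benchmarks for fairness and efficiency.
Manurangsi and Suksompong showed that $m\ge 2n$ chores can be divided among $n$ agents without envy, with high probability, if the disutilities are additive and i.i.d.\ with a density on $[0,1]$ bounded above and away from zero.
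Envy-freeness together with Pareto optimality was known only for $m=\Omega(n\log n)$.
We prove that $m\ge 2n$ suffices for both: with high probability, a polynomial-time algorithm finds an envy-free and fractionally Pareto optimal allocation.
This holds more generally for independent, not necessarily identical, distributions on $[0,1]$ whose distribution functions are within constant factors of a common power $x^\gamma$.
Moreover, each agent prefers her bundle to every other bundle by any prescribed constant factor.
For this stronger guarantee, the constant $2$ is optimal for all such distributions.
\end{abstract}

\section{Introduction}

When shifts, reviews, or administrative duties are divided within a group, one would like the outcome to be both fair and efficient.
An allocation is \emph{envy-free} if each agent likes her own bundle at least as much as anyone else's, and \emph{Pareto optimal} if no reallocation helps one agent without hurting another.
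Indivisible items may admit no envy-free allocation at all, so it is natural to ask how large the number of items $m$ must be, relative to the number of agents $n$, for a random instance to admit an allocation with both properties.

For goods, \citet{DickersonGoKa14} showed that the welfare-maximizing allocation, which is Pareto optimal, is envy-free with high probability when $m=\Omega(n\log n)$.
\citet{BaiGo22} obtained the same bound for agents with different distributions by maximizing a weighted welfare.
Little can be gained here: even for uniform utilities, envy-freeness alone can fail at $m=\Theta(n\log n/\log\log n)$ \citep{ManurangsiSu20}.

For chores, \citet{ManurangsiSu25} proved that $m\ge 2n$ suffices for envy-freeness if the disutilities are i.i.d.\ from a \emph{PDF-bounded} distribution, one whose density on $[0,1]$ lies between two positive constants.
Their algorithm guarantees Pareto optimality only when $m=\Omega(n\log n)$, where it minimizes the total disutility; \citet[Theorem~B.1]{KaleKuGa25} treat this range for chore-specific distributions.
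Minimizing the total disutility cannot work for $m=o(n\log n)$, because it is then likely to leave some agent with no chore, and that agent is envied.
To our knowledge, $\Omega(n\log n)$ was the best bound for envy-free and Pareto optimal allocations of chores.
In this paper, we reduce it to $2n$.

\subsection{Our Contributions}

We assume that disutilities are additive and that the disutility $d_i(j)\in[0,1]$ of agent $i$ for chore $j$ is drawn independently for each pair $(i,j)$.
The distributions need not be identical.
We require them to be \emph{$(\alpha,\beta,\gamma)$-polynomially bounded} for some constants $\alpha,\beta,\gamma>0$, meaning that
\begin{equation}\label{eq:model}
\alpha x^\gamma\le \Pr[d_i(j)\le x]\le \beta x^\gamma\qquad\text{for all $i,j$ and all }x\in[0,1].
\end{equation}
This adapts an assumption of \citet{ManurangsiSu20} for goods.
It covers every PDF-bounded distribution (with $\gamma=1$), every beta distribution, and some distributions with no density.

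For $\lambda\ge1$, call an allocation $A$ \emph{envy-free with margin $\lambda$} if $\lambda\cdot d_i(A_i)\le d_i(A_{i'})$ for all distinct agents $i,i'$.
Ordinary envy-freeness is the case $\lambda=1$.
An allocation is \emph{fractionally Pareto optimal (fPO)} if it has no Pareto improvement even when chores may be split.

\begin{theorem}\label{thm:main}
Suppose that the disutilities are independent and $(\alpha,\beta,\gamma)$-polynomially bounded, and let $\lambda\ge 1$ be any constant.
If $m\ge 2n$, then with high probability there is an allocation that is both fPO and envy-free with margin $\lambda$.
Moreover, a polynomial-time algorithm finds such an allocation with high probability.
\end{theorem}

Theorem~\ref{thm:main} has a weaker hypothesis and a stronger conclusion than Theorem~1.1 of \citet{ManurangsiSu25}, for the same number of chores.
The margin also accommodates agents with unequal weights, a setting studied for goods by \citet{ManurangsiSuYo25}.
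Indeed, the one allocation in the theorem satisfies the weighted envy-freeness condition $d_i(A_i)/w_i\le d_i(A_{i'})/w_{i'}$ for all positive weights with $\max_i w_i\le\lambda\min_i w_i$.

Our second result shows that the constant $2$ in Theorem~\ref{thm:main} cannot be lowered for any choice of distributions.

\begin{theorem}\label{thm:lower}
Suppose that the disutilities are independent and $(\alpha,\beta,\gamma)$-polynomially bounded.
Let $\eps\in(0,1)$ and $\lambda\ge (16\beta/(\alpha\eps))^{1/\gamma}$ be constants.
If $m\le(2-\eps)n$, then with high probability no allocation is envy-free with margin $\lambda$.
\end{theorem}

This lower bound concerns large margins only. We make no claim about the best constant for $\lambda=1$.

\subsection{Overview of Proofs}

Theorem~\ref{thm:lower} is a first-moment calculation.
For $m\ge n\log^2n$, Theorem~\ref{thm:main} follows by minimizing the total disutility, as in the works above.
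The remaining range has three ingredients.

\begin{itemize}
\item \emph{Efficiency.}
We prescribe the bundle sizes and minimize the product of the disutilities of the individual assigned chores.
This is a transportation problem with logarithmic costs.
Its dual gives multipliers for the agents and prices for the chores, and these certify fPO.
Such certificates are standard (see, e.g., \citealp{SandomirskiySe22}).
\citet{BaiGo22} also use multipliers, but choose them from the distributions, whereas ours depend on the realized instance.

\item \emph{Low disutilities.}
The main step is to show that this allocation gives every agent only chores that she finds very cheap.
For the usual random assignment problem, such bounds follow from short alternating paths \citep{FriezeSo07}.
Here the losses along a path multiply, so we argue differently.
An expensive assignment would force a small set of agents and chores to have unusually low products of multipliers and prices.
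We rule this out by deleting that set, solving the rest, and extending the dual solution with fresh randomness.
The deletion is in the spirit of the cavity method (see \citealp{Aldous01}).
Dual solutions of square random assignment problems have also been studied through exact changes of variables \citep{Mordant26,Wu26}; our argument uses only the bounds in \eqref{eq:model}.

\item \emph{Bundle sizes.}
Like \citet{ManurangsiSu25}, we use the fact that two agents rarely share several cheap chores.
Bundles of three or more chores are therefore not envied.
A bundle of two can be envied only along a $4$-cycle of cheap agent--chore pairs, so we prescribe three chores to each agent on such a cycle.
When $m$ is close to $2n$, this forces us to give a few other agents a single chore.
For them we reserve chores that are extremely cheap for their owners and unusually costly for everyone else.
\end{itemize}

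\section{Preliminaries}

The agents form the set $N=\{1,\dots,n\}$ and the chores form the set $M=\{1,\dots,m\}$, with $n,m\ge2$.
We write $d_i(S)=\sum_{j\in S}d_i(j)$.
An allocation $A=(A_i)_{i\in N}$ partitions the chores into bundles, and its \emph{size vector} is $(|A_i|)_{i\in N}$.
A fractional allocation is a nonnegative matrix $(y_{ij})$ with $\sum_i y_{ij}=1$ for every $j$.
The allocation $A$ is fPO if no fractional allocation satisfies $\sum_j y_{ij}d_i(j)\le d_i(A_i)$ for all $i$, with strict inequality for some $i$.

Logarithms are natural, and ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$.
Throughout, $n$ is sufficiently large in terms of the constants $\alpha,\beta,\gamma,\lambda,\eps$, on which asymptotic notation may depend.
Running times count operations on real numbers.
Of these constants, our algorithm uses only $\gamma$.

Condition \eqref{eq:model} implies that $\alpha\le1\le\beta$ and that all disutilities are positive with probability one; we assume the latter from now on.
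We mostly work with the \emph{scaled costs}
\[
c_{ij}:=n\cdot d_i(j)^\gamma\in(0,n],
\]
viewed as a matrix with a row for each agent and a column for each chore.
They satisfy $\alpha x/n\le\Pr[c_{ij}\le x]\le\beta x/n$ for $x\in[0,n]$, and the upper bound holds for all $x\ge0$.
Set
\[
L:=(\log n)^{25},\qquad \Lambda:=(\log n)^{2\gamma+26}.
\]
A pair $(i,j)$ is \emph{cheap} if $c_{ij}\le\Lambda$.
The \emph{cheap graph} on a set of agents and chores is the bipartite graph whose edges are the cheap pairs.

\subsection{Concentration Inequalities}

We use the following standard form of the Chernoff bound, and a simple estimate on negative moments.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,1]$.
If $a\ge2\E[X]$, then $\Pr[X\ge a]\le e^{-a/6}$.
If $0\le a\le\E[X]$, then $\Pr[X\le a/2]\le e^{-a/8}$.
\end{lemma}

\begin{lemma}\label{lem:moment}
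Let $Y$ be a positive random variable with $\Pr[Y\le y]\le \rho y$ for all $y>0$.
Then $\E[Y^{-z}]\le(4\rho)^z$ for $0<z\le1/2$.
\end{lemma}

\begin{proof}
We have $\E[Y^{-1/2}]\le\int_0^\infty\min\{1,\rho/u^2\}\,\mathrm{d}u=2\sqrt\rho$.
By Jensen's inequality, $\E[Y^{-z}]\le\E[Y^{-1/2}]^{2z}$.
\end{proof}

\subsection{Priced Allocations}

For an allocation $A$ of a set $V$ of chores to a set $U$ of agents, let $\Pi(A):=\prod_{i\in U}\prod_{j\in A_i}c_{ij}$.

\begin{definition}
A \emph{priced allocation} on $(U,V)$ is a triple $(A,\theta,p)$ consisting of an allocation $A$ of $V$ to $U$, positive \emph{multipliers} $(\theta_i)_{i\in U}$, and positive \emph{prices} $(p_j)_{j\in V}$, such that $\theta_ip_j\le c_{ij}$ for all $(i,j)\in U\times V$, with equality whenever $j\in A_i$.
\end{definition}

A priced allocation remains one if we replace $(\theta,p)$ by $(z\theta,p/z)$ for $z>0$, or if we delete some agents together with their bundles.
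Also, if positive vectors $\theta,p$ satisfy $\theta_ip_j\le c_{ij}$ on $U\times V$, then every allocation $A$ of $V$ to $U$ with size vector $b$ satisfies
\begin{equation}\label{eq:duality}
\Pi(A)\ge\prod_{i\in U}\theta_i^{b_i}\prod_{j\in V}p_j,
\end{equation}
with equality if $(A,\theta,p)$ is a priced allocation.

\begin{lemma}\label{lem:priced}
\begin{enumerate}
\item[(a)] Let $(b_i)_{i\in U}$ be positive integers with sum $|V|$.
An allocation $A$ minimizing $\Pi$ among those with size vector $b$ can be found in polynomial time, and every such minimizer extends to a priced allocation $(A,\theta,p)$.
\item[(b)] If $(A,\theta,p)$ is a priced allocation on $(N,M)$, then $A$ is fPO.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), minimize $\sum_{i,j}y_{ij}\log c_{ij}$ subject to $y\ge0$, $\sum_jy_{ij}=b_i$, and $\sum_iy_{ij}=1$.
This transportation problem has an integral optimum, which can be found as a minimum-cost perfect matching after making $b_i$ copies of each agent $i$ \citep{Schrijver03}.
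By duality and complementary slackness, there are reals $u_i,v_j$ with $u_i+v_j\le\log c_{ij}$, with equality on the pairs used by any optimum.
Take $\theta_i=e^{u_i}$ and $p_j=e^{v_j}$.

For (b), the owner of chore $j$ minimizes $c_{ij}/\theta_i$, and hence $\theta_i^{-1/\gamma}d_i(j)$, over $i\in N$.
Thus $A$ minimizes a positively weighted sum of the agents' disutilities over all fractional allocations.
\end{proof}

\section{Prices in Random Instances}\label{sec:prices}

This section bounds the multipliers and prices for a random matrix.
We will apply the bounds after reserving a few agents and chores, so we work in the following setting.
Fix sets $U,V$ and an integer $R$ with
\[
2n/3\le|U|\le n,\qquad n\le|V|\le Rn,\qquad 3\le R\le2\log^2n.
\]
The entries $c_{ij}\in(0,n]$, for $(i,j)\in U\times V$, are independent and satisfy
\begin{equation}\label{eq:regular}
\Pr[c_{ij}\le x]\le\frac{\beta x}{n}\quad(x>0),\qquad
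\Pr[c_{ij}\le x]\ge\frac{\alpha x}{n}\quad(1\le x\le n).
\end{equation}
Let $G$ be the cheap graph on $U\cup V$, let $C$ be the set of vertices lying on $4$-cycles of $G$, and let $B:=C\cap U$.

The bundle sizes may depend on the matrix, but only through $B$.
Formally, fix a function $\Phi$ that maps each subset of $U$ to a vector in $\{1,\dots,R\}^U$ with sum $|V|$.
A priced allocation on $(U,V)$ is \emph{admissible} if its size vector is $\Phi(B)$.

\begin{theorem}\label{thm:prices}
In this setting, the following hold for $n$ sufficiently large in terms of $\alpha,\beta,\gamma$.
\begin{enumerate}
\item[(a)] With probability at least $1-n^{-1/2}$, every admissible priced allocation satisfies $\theta_ip_j\le L$ for all $(i,j)\in U\times V$.
\item[(b)] Let $R=3$ and fix $i\in U$.
With probability at least $1-\exp(-(\log n)^{1/6})$, every admissible priced allocation satisfies $c_{ij}\le\sqrt{\log n}$ for all $j\in A_i$.
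\end{enumerate}
\end{theorem}

Throughout the proof, let
\[
W:=\frac{10^5\beta R^4}{\alpha^2},\qquad \eta:=\frac{1}{32e^2\beta^2W}.
\]
We begin with a bound on sums that holds for all large submatrices and all size vectors at once.
Let $\cE$ be the event that, for all $U'\subseteq U$ and $V'\subseteq V$ with $|V'|\ge n/2$, every priced allocation on $(U',V')$ with bundles of size at most $R$ satisfies
\[
\sum_{i\in U'}\theta_i\cdot\sum_{j\in V'}p_j\le Wn^2.
\]

\begin{lemma}\label{lem:mass}
$\Pr[\cE]\ge1-3e^{-n/48}$.
\end{lemma}

\begin{proof}
Consider three properties of the matrix:
\begin{enumerate}
\item[(i)] $\sum_{i\in U}\min_{j\in J}c_{ij}\le49Rn/\alpha$ for every $J\subseteq V$ with $|J|\ge n/8$;
\item[(ii)] $\sum_{j\in V}\min_{i\in I}c_{ij}\le49R^2n/\alpha$ for every $I\subseteq U$ with $|I|\ge n/(8R)$;
\item[(iii)] at most $n/8$ entries are at most $1/(16\beta R)$.
\end{enumerate}
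For a fixed $J$ in (i), the minima are independent, and each exceeds $x\ge1$ with probability at most $e^{-\alpha x/8}$.
Each is therefore stochastically dominated by $1+(8/\alpha)Y$, where $Y$ is exponential with mean one.
Likewise, for a fixed $I$ in (ii), the minima are independent and dominated by $1+(8R/\alpha)Y$.
Since $\E[e^{Y/2}]=2$, a sum of at most $Rn$ independent copies of $Y$ exceeds $6Rn$ with probability at most $2^{Rn}e^{-3Rn}$.
There are at most $2^{Rn}$ choices of $J$ or $I$, so each of (i) and (ii) fails with probability at most $e^{-Rn}$.
The expected number of entries in (iii) is at most $n/16$, so (iii) fails with probability at most $e^{-n/48}$ by Lemma~\ref{lem:chernoff}.

Assume (i)--(iii), and take a priced allocation as in the definition of $\cE$.
Note that $|U'|\ge n/(2R)$.
Let $I$ consist of $\lceil n/(8R)\rceil$ agents with the largest multipliers, and let $J$ consist of $\lceil n/8\rceil$ chores with the largest prices.
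Put $\theta^*:=\min_{i\in I}\theta_i$ and $p^*:=\min_{j\in J}p_j$.
At most $3n/8+R+1<n/2$ chores belong to $J$, are owned by an agent in $I$, or have scaled cost at most $1/(16\beta R)$ for their owner.
For any other chore $j\in V'$ and its owner $i$,
\[
\theta^*p^*\ge\theta_ip_j=c_{ij}>\frac1{16\beta R}.
\]
On the other hand, $\theta_ip^*\le\min_{j\in J}c_{ij}$ for all $i\in U'$, and $\theta^*p_j\le\min_{i\in I}c_{ij}$ for all $j\in V'$.
By (i) and (ii),
\[
\sum_{i\in U'}\theta_i\cdot\sum_{j\in V'}p_j\le\frac{49Rn}{\alpha p^*}\cdot\frac{49R^2n}{\alpha\theta^*}\le Wn^2.\qedhere
\]
\end{proof}

The next lemma is the deletion argument.
It shows that the products $\theta_kp_j$ are unlikely to be small throughout a prescribed block.

\begin{lemma}\label{lem:block}
Let $s\ge1$ be an integer.
Fix $K\subseteq U'\subseteq U$ and $J\subseteq V'\subseteq V$ with $|K|=s$, $|J|=Rs$, and $|V'\setminus J|\ge n/2$, and fix $b\in\{1,\dots,R\}^{U'}$.
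Condition on any values of the entries outside $(K\times V')\cup(U'\times J)$.
Then the following event has probability at most $e^{-s/R}$:
$\cE$ holds, and some priced allocation on $(U',V')$ with size vector $b$ satisfies $\theta_kp_j\le\eta$ for all $(k,j)\in K\times J$.
\end{lemma}

\begin{proof}
We may assume that $b$ sums to $|V'|$, as otherwise the event is empty.
Let $t:=\sum_{k\in K}b_k\in[s,Rs]$, and fix $J'\subseteq J$ of size $t$.
Condition further on the entries in $(U'\setminus K)\times(J\setminus J')$.
The submatrix on $(U'\setminus K,V'\setminus J')$ is now determined.
By Lemma~\ref{lem:priced}, we can fix a priced allocation $(A',\theta',p')$ on it with sizes $(b_i)_{i\in U'\setminus K}$, scaled so that its multipliers sum to $n$.
If its prices sum to more than $Wn$, then $\cE$ fails and we are done.
So assume that they sum to at most $Wn$.

Extend the multipliers to $K$ and the prices to $J'$ by setting
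\begin{align*}
\theta'_k&:=\min\Big\{1,\ \min_{a\in V'\setminus J'}\frac{c_{ka}}{p'_a}\Big\}&&(k\in K),\\
p'_j&:=\min\Big\{\min_{i\in U'\setminus K}\frac{c_{ij}}{\theta'_i},\ \min_{k\in K}c_{kj}\Big\}&&(j\in J').
\end{align*}
Then $\theta'_ip'_j\le c_{ij}$ on all of $U'\times V'$.
The $s+t$ new variables depend on disjoint sets of unexposed entries, so they are independent.
By \eqref{eq:regular} and the union bound, for every $y>0$,
\begin{equation}\label{eq:small}
\Pr[\theta'_k\le y]\le\beta Wy,\qquad \Pr[p'_j\le y]\le\frac{\beta y(n+s)}{n}\le2\beta y.
\end{equation}
(The first bound is trivial for $y\ge1$.)
Define $Z:=\prod_{k\in K}(\theta'_k)^{b_k}\prod_{j\in J'}p'_j$.

Suppose that $(A,\theta,p)$ is a priced allocation as in the statement.
Applying \eqref{eq:duality} to $A$ with $(\theta',p')$, and then to $A'$ with the restriction of $(\theta,p)$, gives
\[
Z\le\frac{\Pi(A)}{\Pi(A')}\le\prod_{k\in K}\theta_k^{b_k}\prod_{j\in J'}p_j\le\eta^t.
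\]
The last inequality follows by pairing the $t$ multiplier factors with the $t$ price factors.
Since $b_k/(2R)\le1/2$, Markov's inequality, \eqref{eq:small}, and Lemma~\ref{lem:moment} yield
\[
\Pr[Z\le\eta^t]\le\eta^{t/(2R)}\,\E\big[Z^{-1/(2R)}\big]\le(\eta\cdot4\beta W\cdot8\beta)^{t/(2R)}=e^{-t/R}\le e^{-s/R}.\qedhere
\]
\end{proof}

To handle the dependence of the sizes on $B$, we need the $4$-cycles to be far apart.
Let $\cG$ be the event that every vertex of $G$ has at most two neighbors in $C$.

\begin{lemma}\label{lem:sparse}
$\Pr[\cG]\ge1-n^{-1+o(1)}$.
\end{lemma}

\begin{proof}
Suppose that a vertex $v$ has three neighbors in $C$.
A $4$-cycle has only two vertices on each side of the bipartition, so $v$ has neighbors on two distinct $4$-cycles.
Together with $v$, these cycles give a connected subgraph on at most nine vertices with more edges than vertices.
The probability that $G$ has such a subgraph is $O\big(\sum_{k\le9}(2Rn)^k(\beta\Lambda/n)^{k+1}\big)=n^{-1+o(1)}$.
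\end{proof}

For an integer $1\le s\le R^2\lceil\log n\rceil^2$, let $x_s:=28Rs/\alpha$.
Then $x_s=O(\log^8n)$, so $1\le x_s\le\Lambda$.
Call a collection of entries \emph{$s$-rich} if at least $7Rs$ of them are at most $x_s$.
By \eqref{eq:regular} and Lemma~\ref{lem:chernoff}, a fixed collection of at least $n/2$ entries fails to be $s$-rich with probability at most $e^{-14Rs/8}\le e^{-s}$.

\begin{lemma}\label{lem:pair}
Let $s$ be as above.
Fix $i\in I\subseteq U$ and $j\in S\subseteq V$ with $|I|\le2$ and $|S|\le2R$.
Condition on any $s$-rich values of row $i$.
Then the following event has probability at most $6e^{-s/R}$:
$\cE$ and $\cG$ hold, and some admissible priced allocation satisfies $\bigcup_{k\in I}A_k=S$ and $\theta_ip_j>x_s^2/\eta$.
\end{lemma}

\begin{proof}
Let $U':=U\setminus I$ and $V':=V\setminus S$.
Expose column $j$.
Its entries in $U'$ are $s$-rich except with probability $e^{-s}$, so suppose that they are.
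Using only row $i$ and column $j$, choose disjoint sets $K^1,\dots,K^5\subseteq U'$ of size $s$ and disjoint sets $J^1,\dots,J^5\subseteq V'$ of size $Rs$ such that $c_{kj}\le x_s$ for all $k\in K^\ell$ and $c_{ia}\le x_s$ for all $a\in J^\ell$.
Let $B^\ell$ be the set of agents on $4$-cycles of the graph obtained from $G$ by deleting $K^\ell\cup J^\ell$.

Suppose that the event in the statement occurs, witnessed by $(A,\theta,p)$.
For every $\ell$ and every $(k,a)\in K^\ell\times J^\ell$,
\begin{equation}\label{eq:cross}
\theta_kp_a=\frac{(\theta_kp_j)(\theta_ip_a)}{\theta_ip_j}\le\frac{x_s^2}{\theta_ip_j}\le\eta.
\end{equation}
All the chosen vertices are neighbors of $i$ or $j$ in $G$, so by $\cG$ at most four of them lie in $C$.
Hence $K^\ell\cup J^\ell$ avoids $C$ for some $\ell$, and then $B^\ell=B$.
Deleting $I$ and $S$ from $(A,\theta,p)$ shows that the following event $F_\ell$ occurs:
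$\cE$ holds, and some priced allocation on $(U',V')$, whose size vector is the restriction of $\Phi(B^\ell)$ to $U'$, satisfies $\theta_kp_a\le\eta$ on $K^\ell\times J^\ell$.

It remains to bound $\Pr[F_\ell]$ for a fixed $\ell$.
Condition on all entries outside $(K^\ell\times V')\cup(U'\times J^\ell)$.
These include row $i$ and column $j$, and they determine $B^\ell$.
Also, $|V'\setminus J^\ell|\ge n-2R-Rs\ge n/2$.
Lemma~\ref{lem:block} therefore gives $\Pr[F_\ell]\le e^{-s/R}$.
The total probability is at most $e^{-s}+5e^{-s/R}\le6e^{-s/R}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prices}]
For (a), take $s=R^2\lceil\log n\rceil^2$, so that $x_s^2/\eta=O(R^{10}\log^4n)\le L$.
Except with probability $n^{-1+o(1)}$, the events $\cE$ and $\cG$ hold and every row is $s$-rich.
In that case, if some admissible priced allocation has $\theta_ip_j>L$, then the event of Lemma~\ref{lem:pair} occurs, where $I$ consists of $i$ and the owner of $j$, and $S$ is the union of their bundles.
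There are $\exp(O(R\log n))$ tuples $(I,S,i,j)$, and each contributes probability at most $6\exp(-R\log^2n)$.
The union bound proves (a).

For (b), take $s=\lceil(\log n)^{1/5}\rceil$.
Since $R=3$, we have $x_s^2/\eta=O((\log n)^{2/5})\le\sqrt{\log n}$.
Except with probability $O(n^{-1/2})+e^{-s}$, the events $\cE$ and $\cG$ and the conclusion of (a) hold, and row $i$ is $s$-rich.
In that case, if the conclusion of (b) fails, then the event of Lemma~\ref{lem:pair} occurs with $I=\{i\}$, $S=A_i$, and some $j\in S$.
Furthermore, $|S|\le3$ and $c_{ia}=\theta_ip_a\le L$ for all $a\in S$.
For a fixed $S$, the condition that $c_{ia}\le L$ for all $a\in S$ depends only on row $i$ and has probability at most $(\beta L/n)^{|S|}$.
Thus the failure probability is at most
\[
O(n^{-1/2})+e^{-s}+\sum_{k=1}^3k\,(3n)^k\Big(\frac{\beta L}{n}\Big)^k\cdot6e^{-s/3}\le\exp\big(-(\log n)^{1/6}\big).\qedhere
\]
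\end{proof}

\section{Envy-Freeness and Pareto Optimality}

We return to the model \eqref{eq:model} on $(N,M)$ and prove Theorems~\ref{thm:main} and~\ref{thm:lower}.

\subsection{Non-Existence}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An allocation with an empty bundle is not envy-free.
We may therefore assume that $m\ge n$ and consider only allocations with positive size vectors.
Fix such an allocation $A$, with size vector $b$.
It has at least $2n-m\ge\eps n$ bundles of size one.

For each agent $i$, let $Z_i$ be the minimum of $c_{ij}$ over the chores $j$ that form the entire bundle of another agent.
There are at least $\eps n/2$ such chores, so $\Pr[Z_i>x]\le e^{-\alpha\eps x/2}$ for all $x\ge0$.
It follows that $\E[Z_i^k]\le k!\,(2/(\alpha\eps))^k$ for all positive integers $k$.
If $A$ is envy-free with margin $\lambda$, then $c_{ij}\le Z_i/\lambda^\gamma$ for all $i\in N$ and $j\in A_i$.
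By independence, this has probability at most
\[
\prod_{i\in N}\E\Big[\Big(\frac{\beta Z_i}{\lambda^\gamma n}\Big)^{b_i}\Big]\le\Big(\frac{2\beta}{\alpha\eps\lambda^\gamma n}\Big)^m\prod_{i\in N}b_i!.
\]
There are at most $2^m$ positive size vectors, and $m!/\prod_ib_i!$ allocations have size vector $b$.
Since $m!\le(2n)^m$, the probability that some allocation is envy-free with margin $\lambda$ is at most $(8\beta/(\alpha\eps\lambda^\gamma))^m\le2^{-n}$.
\end{proof}

\subsection{Existence}

Theorem~\ref{thm:main} is the combination of the next two theorems.
In both, the disutilities are independent and satisfy \eqref{eq:model}, and $\lambda\ge1$ is a constant.

\begin{theorem}\label{thm:large}
Let $m\ge n\log^2n$, and give each chore to an agent with the least disutility for it, breaking ties by index.
This allocation is fPO, and with high probability it is envy-free with margin $\lambda$.
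\end{theorem}

\begin{theorem}\label{thm:small}
Let $2n\le m\le n\log^2n$.
Algorithm~\ref{alg:main} runs in polynomial time, and with high probability it returns an allocation that is fPO and envy-free with margin $\lambda$.
\end{theorem}

The proof of the first follows the concentration approach of \citet{DickersonGoKa14} and \citet{ManurangsiSu25}, with estimates that do not need symmetry among the agents.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The allocation $A$ minimizes the total disutility over all fractional allocations, so it is fPO.
Fix distinct agents $i,i'$.

For each chore $j$, consider the event that $c_{i'j}\le1/(2\beta)$, $c_{ij}>n/(2\beta)$, and $c_{kj}>1/(2\beta)$ for all other agents $k$.
Its probability is at least
\[
\frac{\alpha}{2\beta n}\cdot\frac12\cdot\Big(1-\frac1{2n}\Big)^{n-2}\ge\frac{\alpha}{8\beta n},
\]
and it implies that $j\in A_{i'}$ and $d_i(j)>(2\beta)^{-1/\gamma}$.
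Let $\kappa:=\alpha(2\beta)^{-1/\gamma}/(16\beta)$.
By Lemma~\ref{lem:chernoff}, we have $d_i(A_{i'})\ge\kappa m/n$ except with probability $e^{-\Omega(m/n)}$.

Next, let $X_j:=d_i(j)$ if $j\in A_i$ and $X_j:=0$ otherwise; these variables are independent.
Let $y:=(\log^2n/n)^{1/\gamma}$.
If $X_j>y$, then every agent's disutility for $j$ exceeds $y$.
Hence
\[
\E[X_j]\le y\cdot\beta y^\gamma+(1-\alpha y^\gamma)^n=o(1/n).
\]
By Lemma~\ref{lem:chernoff}, $d_i(A_i)=\sum_jX_j\le\kappa m/(\lambda n)$ except with probability $e^{-\Omega(m/n)}$.
Since $m/n\ge\log^2n$, a union bound over $i,i'$ completes the proof.
\end{proof}

We turn to Theorem~\ref{thm:small}.
Call a pair $(i,j)$ \emph{tiny} if $c_{ij}\le n^{-0.9}$.
Call a tiny pair $(i,j)$ \emph{isolated} if $c_{kj}>(\log n)^{2/3}$ for all $k\ne i$.
When $m<5n/2$, Algorithm~\ref{alg:main} reserves the chore of each tiny pair for its agent, and the agents of a few isolated pairs receive nothing else.

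\begin{algorithm}[ht]
\caption{Product Minimization for an Envy-Free and fPO Allocation}\label{alg:main}
\begin{algorithmic}[1]
\State $r\gets\lfloor m/n\rfloor$, \ $q\gets0$, \ $T\gets\emptyset$, \ $\None\gets\emptyset$
\If{$m<5n/2$}
\State $q\gets\lceil\Lambda^5\rceil$, \ $T\gets$ the set of tiny pairs
\If{$T$ is not a matching or has fewer than $q$ isolated pairs}
\State \Return NULL
\EndIf
\State $\None\gets$ the $q$ agents of smallest index that belong to isolated pairs
\EndIf
\State $U\gets N\setminus\None$, \ $V\gets$ the chores that do not appear in $T$
\State $B\gets$ the agents on $4$-cycles of the cheap graph on $U\cup V$
\State List $U$ with the agents of $B$ first, and otherwise by index
\State Give \emph{quota} $r+1$ to the first $h:=m-rn+q$ listed agents, and quota $r$ to the rest
\State For $i\in U$, let $b_i$ be the quota of $i$, minus one if $i$ appears in $T$
\State $A^0\gets$ an allocation of $V$ to $U$ minimizing $\Pi$ among those with size vector $b$
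\State \Return the allocation $A$ obtained from $A^0$ by giving $j$ to $i$ for each $(i,j)\in T$
\end{algorithmic}
\end{algorithm}

Let us check that the algorithm is well defined.
If $q=0$, then $0\le h<n$; otherwise $r=2$ and $q\le h\le n/2+q\le|U|$.
In both cases the quotas sum to $r(n-q)+h=m-q$.
Exactly $|T|-q$ agents of $U$ appear in $T$, so $\sum_{i\in U}b_i=m-|T|=|V|$.
Also, $1\le b_i\le R$, where from now on $R:=r+1$.
By Lemma~\ref{lem:priced}, the running time is polynomial.
In the output, each agent in $\None$ has one chore and each agent in $U$ meets her quota.
We also note that $h\ge\Lambda^5$ whenever $r=2$, since then either $h\ge q=\lceil\Lambda^5\rceil$ or $h\ge n/2$.

\begin{lemma}\label{lem:typical}
Let $2n\le m\le n\log^2n$, and let $H$ be the cheap graph on $N\cup M$.
With high probability:
\begin{enumerate}
\item[(i)] no two agents have three common neighbors in $H$, and if $r=2$, then at most $\Lambda^5$ agents lie on $4$-cycles of $H$.
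\end{enumerate}
If $m<5n/2$, then with high probability the following also hold:
\begin{enumerate}
\item[(ii)] $|T|\le5\beta n^{0.1}$, and for each tiny pair, all other entries in its row and column exceed $n^{-0.2}$;
\item[(iii)] no tiny pair is an edge of a $4$-cycle of $H$, and each chore has at most $2\beta\Lambda$ neighbors in $H$;
\item[(iv)] there are at least $q$ isolated pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the probability that two agents have three common neighbors is at most $n^2m^3(\beta\Lambda/n)^6=o(1)$.
If $r=2$, the expected number of $4$-cycles is at most $n^2m^2(\beta\Lambda/n)^4=O(\Lambda^4)$, and Markov's inequality applies.

Now let $m<5n/2$.
We have $\E[|T|]\le2.5\beta n^{0.1}$, so Lemma~\ref{lem:chernoff} gives the bound on $|T|$.
The rest of (ii) fails with probability at most $2.5\beta n^{0.1}\cdot(n+m)\cdot\beta n^{-1.2}=o(1)$.
The first part of (iii) fails with probability at most $2.5\beta n^{0.1}\cdot nm\cdot(\beta\Lambda/n)^3=o(1)$.
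The second part fails with probability at most $me^{-\beta\Lambda/3}=o(1)$, by Lemma~\ref{lem:chernoff}.

Finally, a column contains at most one isolated pair, so it contains one with probability at least
\[
n\cdot\alpha n^{-1.9}\Big(1-\frac{\beta(\log n)^{2/3}}{n}\Big)^{n-1}=n^{-0.9-o(1)}.
\]
The columns are independent and $q=n^{o(1)}$, so (iv) follows from Lemma~\ref{lem:chernoff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
By Lemma~\ref{lem:typical}(ii) and (iv), with high probability the algorithm does not return NULL.
Extend $A^0$ to a priced allocation $(A^0,\theta,p)$ on $(U,V)$ using Lemma~\ref{lem:priced}.
Let $\Nnear$ be the set of agents in $U$ who form a cheap pair with the chore of some agent in $\None$.
We claim that, with high probability,
\begin{align}
\theta_ip_j&\le L&&\text{for all }(i,j)\in U\times V,\label{eq:coarse}\\
c_{ij}&\le\sqrt{\log n}&&\text{for all }i\in\Nnear\text{ and }j\in A_i^0.\label{eq:fine}
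\end{align}

If $m\ge5n/2$, then $(U,V)=(N,M)$, the set $\Nnear$ is empty, and $b$ is a fixed function of $B$.
The claim then follows from Theorem~\ref{thm:prices}(a).

If $m<5n/2$, expose $T$ and all entries in the columns of the chores appearing in $T$.
With high probability, the exposed data are such that the algorithm does not return NULL, $|T|\le5\beta n^{0.1}$, and $|\Nnear|\le2\beta\Lambda q$.
Condition on any such data.
They determine $U$, $V$, $\Nnear$, and the function that maps $B$ to $b$.
The entries in $U\times V$ remain independent, each conditioned on exceeding $n^{-0.9}$.
This conditioning does not increase $\Pr[c_{ij}\le x]$, and decreases it by at most $\beta n^{-1.9}$.
Hence \eqref{eq:regular} holds with $\alpha/2$ in place of $\alpha$, and Theorem~\ref{thm:prices} applies with $R=3$.
Part (a) gives \eqref{eq:coarse}.
By part (b), \eqref{eq:fine} fails with probability at most $2\beta\Lambda q\exp(-(\log n)^{1/6})=o(1)$.
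This proves the claim.

The rest of the proof is deterministic.
Assume \eqref{eq:coarse}, \eqref{eq:fine}, and the conclusions of Lemma~\ref{lem:typical}.

\medskip\noindent\emph{Pareto optimality.}
By Lemma~\ref{lem:priced}(b), it suffices to extend $(\theta,p)$ so that $(A,\theta,p)$ is a priced allocation on $(N,M)$.
If $T=\emptyset$, there is nothing to do.
Otherwise, rescale so that $\max_{i\in U}\theta_i=1$.
By \eqref{eq:coarse}, we then have $p_a\le L$ for all $a\in V$.

For $k\in\None$, set $\theta_k:=n^{-0.2}/L$.
By Lemma~\ref{lem:typical}(ii), $\theta_kp_a\le n^{-0.2}<c_{ka}$ for all $a\in V$.
Any other agent $k$ appearing in $T$ owns some $a\in V$, so $\theta_k=c_{ka}/p_a\ge n^{-0.2}/L$.
For each $(k,j)\in T$, set $p_j:=c_{kj}/\theta_k$, which is at most $n^{-0.7}L$.
Then $\theta_kp_j=c_{kj}$, and for every $i\ne k$, Lemma~\ref{lem:typical}(ii) gives
\[
\theta_ip_j\le n^{-0.7}L<n^{-0.2}<c_{ij}.
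\]
Thus $A$ is fPO.

\medskip\noindent\emph{Envy-freeness.}
Fix distinct agents $i,i'$.
Since $|A_i|\le R$, it suffices to find $a\in A_{i'}$ with
\begin{equation}\label{eq:goal}
c_{ia}\ge(\lambda R)^\gamma\max_{j\in A_i}c_{ij},
\end{equation}
for then $d_i(A_{i'})\ge d_i(a)\ge\lambda R\max_{j\in A_i}d_i(j)\ge\lambda d_i(A_i)$.

By \eqref{eq:coarse} and the definition of $T$, every chore has scaled cost at most $L$ for its owner.
Since $(\lambda R)^\gamma L\le\Lambda$, any $a\in A_{i'}$ with $c_{ia}>\Lambda$ satisfies \eqref{eq:goal}.
So we may assume that all chores in $A_{i'}$ are common neighbors of $i$ and $i'$ in $H$.
Lemma~\ref{lem:typical}(i) then gives $|A_{i'}|\le2$, which forces $r=2$ and $R=3$.
There are three cases.
\begin{itemize}
\item \underline{Case I}: $i\in\None$.
Agent $i$'s only chore has scaled cost at most $n^{-0.9}$, whereas $c_{ia}>n^{-0.2}$ for every $a$ in the nonempty bundle $A_{i'}$.
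Hence \eqref{eq:goal} holds.

\item \underline{Case II}: $i\in U$ and $i'\in\None$.
Write $A_{i'}=\{a\}$.
The pair $(i',a)$ is isolated, so $c_{ia}>(\log n)^{2/3}$.
The pair $(i,a)$ is cheap, so $i\in\Nnear$.
By \eqref{eq:fine} and the definition of $T$, we have $\max_{j\in A_i}c_{ij}\le\sqrt{\log n}$.
Since $(\log n)^{1/6}\ge(3\lambda)^\gamma$, \eqref{eq:goal} holds.

\item \underline{Case III}: $i,i'\in U$.
Then $|A_{i'}|=2$, and the two agents form a $4$-cycle of $H$ with these two chores.
No edge of this cycle is in $T$ (by Lemma~\ref{lem:typical}(iii) if $T\ne\emptyset$), so both chores belong to $V$.
Therefore $i'\in B$.
But $|B|\le\Lambda^5\le h$, so $i'$ has quota three, a contradiction.
\end{itemize}
It follows that $A$ is envy-free with margin $\lambda$.
\end{proof}

\section{Discussion}

We have shown that, for independent and polynomially bounded disutilities, two chores per agent are asymptotically enough for envy-freeness with any constant margin together with fractional Pareto optimality.
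No smaller constant works for all margins.
Since envy-freeness implies proportionality and maximin share fairness for additive disutilities, these notions are also compatible with fPO, with high probability, in the same model whenever $m\ge2n$.

We have not determined the smallest ratio $m/n$ at which an envy-free and fPO allocation exists for a given distribution, such as the uniform one.
Our argument handles only a small number of single-chore bundles, whereas a ratio below $2$ requires linearly many.
It would also be interesting to allow the exponent $\gamma$ to vary across agents, or to allow correlations among the agents' disutilities for the same chore.

\end{document}
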